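# Size Matters Only Logarithmically: Perfect Recovery of Unbalanced Clusters and Outliers via Conic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rujeerapaiboon, Schindler, Kuhn and Wiesemann proved that their linear and semidefinite relaxations of cardinality-constrained $K$-means clustering are tight for well-separated clusters of equal size. We remove the equal-size requirement, with and without outliers, and determine the price of doing so. If the cardinalities differ by a factor of $\rho$, the linear relaxation is tight once the clusters are about $\sqrt{2\log_2\rho}$ radii apart. Earlier tightness guarantees for unequal sizes need a separation of order $\sqrt\rho$. When $\rho\ge2$ is a power of two our threshold is exact, and below it the natural clustering need not even be optimal. For a fixed number of disjoint stochastic balls, the semidefinite relaxation tolerates an imbalance that is exponential in the dimension, whereas the Peng–Wei relaxation tolerates only a linear one.

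**Key words:** $K$-means clustering, cardinality constraints, linear programming, semidefinite programming, outlier detection, optimality guarantee

## 1. Introduction

$K$-means clustering groups datapoints so that each lies close to the mean of its group. When the group sizes $n_1,\dots,n_K$ are known in advance, one seeks a partition $I=(I_1,\dots,I_K)$ of the datapoints $\xi_1,\dots,\xi_N\in\mathbb R^d$ that solves

$$
\text{minimize}\quad c(I)=\sum_{k=1}^K\frac1{2n_k}\sum_{i,j\in I_k}d_{ij}\qquad\text{subject to}\quad |I_k|=n_k\ \ \forall k, \tag{1}
$$

where $d_{ij}=\|\xi_i-\xi_j\|^2$. The $k$-th summand equals the sum of squared distances from the points of $I_k$ to their mean.

Rujeerapaiboon et al. (2019) relax (1) to a linear program (LP) and a semidefinite program (SDP). Their Theorems 3 and 5 show that both are tight, without and with outliers, if *all clusters have the same size* and every cluster diameter is smaller than every gap. Piccialli and Sudoso (2025) build a branch-and-cut solver on this work. We are not aware of any extension of the recovery theorems to unequal sizes.

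The equal-size hypothesis cannot simply be deleted. The planar clusters $\{(0,1),(0,-1)\}$ and $\{(1.8,0),(3.8,0),(3.8,0)\}$ have squared diameter $4$ and squared gap $4.24$. Yet moving $(1.8,0)$ to the first cluster preserves the cardinalities $\{2,3\}$ and lowers the cost from $14/3$ to $4.16$.

Existing tightness results for unequal sizes concern relaxations that ignore the cardinalities. Following Awasthi et al. (2015) and Iguchi et al. (2017), Li et al. (2020) give a deterministic proximity condition for the SDP of Peng and Wei (2007). De Rosa et al. (2024) analyze the LP of De Rosa and Khajavirad (2022) for two clusters. In both cases the required separation grows like $\sqrt\rho$, where $\rho=\max_kn_k/\min_kn_k$. This rate is inherent in the unconstrained $K$-means objective; see Li and Cao (2026).

We show that the cardinality constraints reduce $\sqrt\rho$ to $\sqrt{\log\rho}$. Table 1 compares the guarantees for large samples from unit balls whose centers are at least $\Delta$ apart, with $\bar\Lambda=\min\{K,\log_2(e\rho)\}$.

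| | relaxation | uses sizes | scope | sufficient separation |
|---|---|---|---|---|
| Rujeerapaiboon et al. | LP, SDP | yes | $\rho=1$ | $\Delta>4$ |
| Li et al. | SDP | no | uniform on balls | $\Delta>2+\sqrt{2N/((d+2)\min_kn_k)}$ |
| De Rosa et al. | LP | no | $K=2$, uniform on spheres | $\Delta>1+\sqrt{2+\rho}$ |
| Theorem 1 | LP, SDP | yes | any sizes | $\Delta>2+\sqrt{2+2\bar\Lambda}$ |
| Corollary 1 | SDP | yes | any sizes, rotation invariant | $\Delta\ge2+4K\bar\Lambda\sqrt{\ln(e\rho)/d}$ |

*Table 1. Recovery guarantees and their dependence on the cluster sizes.*

For two clusters with $\rho=1024$, for instance, the earlier LP guarantee needs $\Delta>33$, while Theorem 1 needs only $\Delta\ge4.01$. For nearly equal sizes the bounds of Li et al. and De Rosa et al. can be smaller than ours.

Our contributions are the following.

1. We prove that the LP relaxation recovers clusters of arbitrary sizes under a deterministic, dimension-free separation condition. The theorem of Rujeerapaiboon et al. is the special case of equal sizes.
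2. We show that the condition is sharp. In terms of cluster radii, it is the exact worst-case threshold of the LP for every set of even cluster sizes. For $\rho=2,4,8,\dots$ it is also the exact threshold of problem (1) itself.
3. We prove a margin condition for the SDP that covers almost touching clusters of exponentially different sizes.
4. We show that the LP guarantee accommodates any number of outliers with no loss in the constants.

Section 2 sets up the relaxations and two auxiliary inequalities. Sections 3 and 4 treat datasets without and with outliers, and Section 5 concludes.

**Notation:** We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_S$ for the indicator vector of $S$, and $x_+=\max\{x,0\}$. For $t\ge1$ we set
$$h(t)=\frac{t\log_2t}{t-1},\qquad h(1)=\frac1{\ln2}.$$
The function $h$ is increasing, while $h(t)-\log_2t=\log_2t/(t-1)$ is decreasing. Hence $\log_2t\le h(t)\le\log_2(et)$.

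## 2. Problem Formulation and Analysis

In zero-one variables, the LP relaxation of Rujeerapaiboon et al. (2019) reads

$$
\text{minimize}\quad F=\sum_{k=1}^K\frac1{2n_k}\sum_{i,j=1}^Nd_{ij}y^k_{ij}\qquad\text{subject to}\quad(\pi^k,Y^k)\in\mathcal C(n_k)\ \ \forall k,\quad\sum_{k=1}^K\pi^k=\mathbf 1. \tag{$\mathcal R_{\rm LP}$}
$$

Here $\mathcal C(n)$ consists of all pairs of a vector $\pi$ and a symmetric matrix $Y$ with

$$
\mathbf 1^\top\pi=n,\quad Y\mathbf 1=n\pi,\quad \operatorname{diag}(Y)=\pi,\quad(\pi_i+\pi_j-1)_+\le y_{ij}\le\min\{\pi_i,\pi_j\}\ \ \forall i,j.
$$

The relaxation $\mathcal R_{\rm SDP}$ adds the constraints $Y^k\succeq\pi^k(\pi^k)^\top$. The original variables $(x,M)$ are related to ours by $2\pi=x+\mathbf 1$ and $4Y=M+\mathbf 1\mathbf 1^\top+x\mathbf 1^\top+\mathbf 1x^\top$. Every partition $I$ feasible in (1) gives a feasible solution $\pi^k=\mathbf 1_{I_k}$, $Y^k=\mathbf 1_{I_k}\mathbf 1_{I_k}^\top$ of value $c(I)$.

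We fix a *natural clustering* $J=(J_1,\dots,J_K)$ with $|J_a|=n_a$, and write $i\sim j$ if $i$ and $j$ lie in the same natural cluster. Let $\zeta_a$ be the mean of $J_a$. For $i\in J_a$ put $u_i=\xi_i-\zeta_a$, and let $V_a=\frac1{n_a}\sum_{i\in J_a}\|u_i\|^2$. The squared radius, diameter and gap are

$$
R=\max_i\|u_i\|^2,\qquad D=\max_{i\sim j}d_{ij},\qquad\delta=\min_{i\not\sim j}d_{ij}.
$$

Let $m_1<\dots<m_s$ be the distinct cardinalities, so that $\rho=m_s/m_1$. The **imbalance index** $\Lambda$ is the least $\lambda\ge1$ for which some $\varphi\in\mathbb R^K$ satisfies

$$
\min\Big\{1,\frac{n_a}{n_b}-1\Big\}\le\varphi_a-\varphi_b\le\lambda\Big(1-\frac{n_b}{n_a}\Big)\qquad\text{whenever }n_a\ge n_b. \tag{2}
$$

It is the value of a small LP and depends only on $m_1,\dots,m_s$. We have $\Lambda=1$ if $s=1$, and $\Lambda=\min\{\rho,\rho/(\rho-1)\}$ if $s=2$.

**Proposition 1 (Size of the Index).** *We have $\Lambda\le h(\min\{\rho,2^{s-1}\})$ and $\Lambda\le\min\{s,\log_2(e\rho)\}$.*

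*Proof.* Set $\varphi_a=\sum_{r:\,m_{r+1}\le n_a}\log_2\min\{2,m_{r+1}/m_r\}$. If $t=n_a/n_b\ge1$, then $\varphi_a-\varphi_b=\log_2t'$ for some $t'$ with $\min\{2,t\}\le t'\le\min\{t,2^{s-1}\}$. The left inequality in (2) holds because $\log_2t\ge t-1$ on $[1,2]$. The right one holds because
$$\log_2t'=h(t')(1-1/t')\le h(\min\{\rho,2^{s-1}\})(1-1/t).$$
The second claim follows from $h(\rho)\le\log_2(e\rho)$ and from $h(2^{s-1})\le s$ for $s\ge2$. ∎

We use the index through the following inequality.

**Lemma 1.** *Let $\varphi$ satisfy (2) with $\lambda=\Lambda$. If $t=n_a/n_k$ and $0\le p\le\min\{1,t\}$, then*
$$\min\{1,t-p\}\le\Lambda(1-p)+\varphi_a-\varphi_k.$$

*Proof.* If $t\ge1$, the left side is at most $\min\{1,t-1\}+(1-p)$. If $t<1$, it is at most $\Lambda(t-p)=\Lambda(1-p)-\Lambda(1-t)$. In both cases the claim follows from (2) and $\Lambda\ge1$. ∎

The next lemma is needed to obtain the optimal leading constant in terms of diameters. Set $\theta=1-1/(2\ln2)\in(0,\tfrac12)$, and define
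$$g_{ij}=\langle u_i,u_j\rangle-\theta(\|u_j\|^2-V_a)\qquad\text{for }i,j\in J_a.$$

**Lemma 2.** *Let $i\in J_a$ and $x\in(0,1]$. Every probability vector $\nu$ on $J_a$ with $\nu_j\le1/(xn_a)$ for all $j$ satisfies*
$$\sum_j\nu_jg_{ij}\le\frac D4\log_2\frac1x.$$

*Proof.* If $x=1$, then $\nu$ is uniform and both sides vanish. Otherwise the uniform distribution on $J_a$ equals $x\nu+(1-x)\nu'$ for some probability vector $\nu'$. Let $v_j=\xi_j-\xi_i$, and let $b$ and $b'$ be the means of $v_j$ under $\nu$ and $\nu'$. Then $u_i=-xb-(1-x)b'$ and $u_j=v_j+u_i$, so that

$$
\mathbb E_\nu u_j=(1-x)(b-b'),\qquad
\mathbb E_\nu\|u_j\|^2-V_a=(1-x)\big(\mathbb E_\nu\|v_j\|^2-\mathbb E_{\nu'}\|v_j\|^2+2\langle u_i,b-b'\rangle\big).
$$

Put $A=\theta+(1-2\theta)x>0$. Since $\mathbb E_\nu\|v_j\|^2\ge\|b\|^2$ and $\|b'\|^2\le\mathbb E_{\nu'}\|v_j\|^2\le D$, we obtain

$$
\begin{aligned}
\frac{\mathbb E_\nu g_{ij}}{1-x}
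&=(1-2\theta)\langle xb+(1-x)b',\,b'-b\rangle+\theta\big(\mathbb E_{\nu'}\|v_j\|^2-\mathbb E_\nu\|v_j\|^2\big)\\
&\le-A\|b\|^2+(2A-1)\langle b,b'\rangle+(1-A)D\\
&\le\frac{(2A-1)^2}{4A}D+(1-A)D=\frac D{4A}.
\end{aligned}
$$

The function $f(\tau)=(\tau-1)/\log_2\tau=\ln2\int_0^1\tau^w\,dw$ is concave, with $f(2)=1$ and $f'(2)=\theta$. Thus $f(1/x)\le1+\theta(1/x-2)=A/x$. This is equivalent to $(1-x)/A\le\log_2(1/x)$, which proves the claim. ∎

## 3. Unbalanced Clustering without Outliers

Throughout this section $K\ge2$.

### 3.1. Exact Relaxations and Rounding Algorithm

We call a relaxation **exact** if its optimal value is $c(J)$ and all of its optimal solutions satisfy

$$
\sum_{k=1}^KY^k=\sum_{a=1}^K\mathbf 1_{J_a}\mathbf 1_{J_a}^\top. \tag{3}
$$

In that case $J$ is the unique optimal clustering, up to relabeling clusters of equal size. If $\mathcal R_{\rm LP}$ is exact, then so is $\mathcal R_{\rm SDP}$.

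> **Algorithm 1** (Rounding for arbitrary cardinalities)
>
> 1. Solve the relaxation. Set $X=\sum_{k=1}^KY^k$ and $U=\{1,\dots,N\}$.
> 2. For $k=1,\dots,K$: choose $i\in U$ minimizing $|(X\mathbf 1)_i-n_k|$, let $I_k$ consist of $n_k$ indices $j\in U$ with the largest entries $X_{ij}$, and remove $I_k$ from $U$.
> 3. Return $I_1,\dots,I_K$.

The algorithm solves one relaxation and always returns a feasible clustering. Under (3), each iteration removes a natural cluster of the required size, so the output is $J$ up to relabeling.

Our proofs rest on a conservation law. For every feasible solution and every $\phi\in\mathbb R^K$,

$$
\sum_k\sum_a\sum_{i\in J_a}\pi_i^k(\phi_a-\phi_k)=\sum_an_a\phi_a-\sum_kn_k\phi_k=0. \tag{4}
$$

A solution can save cost by sending points to labels that are smaller than their natural clusters. By (4), it must then send other points to labels that are too large, and such labels mix different clusters. We measure this mixing by the **leakage**
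$$\ell=\sum_{k=1}^K\frac1{n_k}\sum_{i\not\sim j}y^k_{ij}\ \ge0.$$

**Proposition 2 (Exactness Criterion).** *A relaxation is exact if there is $\varepsilon>0$ such that $F\ge c(J)+\varepsilon\ell$ for all of its feasible solutions.*

*Proof.* As $J$ is feasible, the optimal value is $c(J)$ and every optimal solution has $\ell=0$. For $i\in J_a$ we then have
$$n_k\pi_i^k=\sum_{j\in J_a}y_{ij}^k\le n_a\pi_i^k,$$
so $\pi_i^k>0$ implies $n_k\le n_a$. Identity (4) with $\phi_a=n_a$ shows that it even implies $n_k=n_a$. Therefore $y^k_{ij}=\pi_i^k$ for all $k$ and all $j\in J_a$. Summing over $k$ gives (3). ∎

### 3.2. Perfect Recovery Guarantees for the LP Relaxation

**(U) Unbalanced Separation:** At least one of the following inequalities holds:

$$
\text{(a)}\ \ \delta>2(1+\Lambda)R,\qquad\text{(b)}\ \ \delta>sD,\qquad\text{(c)}\ \ \delta>\Big(\frac1{\ln2}+\frac{h(\rho)}2\Big)D.
$$

For equal sizes we have $s=1$, and (b) is precisely Assumption (S) of Rujeerapaiboon et al. (2019).

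**Theorem 1 (Perfect Recovery).** *Under Assumption (U), the relaxations $\mathcal R_{\rm LP}$ and $\mathcal R_{\rm SDP}$ are exact. In particular, $J$ is optimal in (1), and Algorithm 1 recovers it.*

*Proof.* Step 1 reduces the claim to an inequality for a single row of a single matrix $Y^k$. Steps 2–4 establish that inequality under (a), (b) and (c), respectively.

**Step 1:** Given $i\in J_a$ and a label $k$, call $z\in\mathbb R^{J_a}$ *admissible* if $0\le z_j\le1/n_k$ for all $j$ and $p:=\sum_jz_j\le1$. With $t=n_a/n_k$ we then have $p\le\min\{1,t\}$.

Suppose that there are numbers $\alpha_i,\beta_i,\phi_k$ and $\varepsilon>0$ with $\sum_i\alpha_i=c(J)$ such that

$$
\sum_{j\in J_a}z_j\Big(\frac{d_{ij}}2+\beta_j-\beta_i\Big)+(1-p)\Big(\frac\delta2-\varepsilon\Big)\ \ge\ \alpha_i+\phi_k-\phi_a \tag{5}
$$

for all $a$, $k$, $i\in J_a$ and admissible $z$. Take any feasible solution. If $\pi_i^k=0$, then row $i$ of $Y^k$ vanishes. Otherwise the vector $z_j=y_{ij}^k/(n_k\pi_i^k)$, $j\in J_a$, is admissible. Multiply (5) by $\pi_i^k$ and sum over $i$ and $k$.

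The $\beta$-terms cancel by the symmetry of $Y^k$, and the $\phi$-terms cancel by (4). The weights $\pi_i^k(1-p)$ add up to $\ell$, and the pairs $i\not\sim j$ contribute at least $\delta\ell/2$ to $F$. Hence $F-\varepsilon\ell\ge\sum_i\alpha_i=c(J)$, and Proposition 2 applies.

**Step 2:** Assume (a), and let $\varphi$ be as in Lemma 1. Choose
$$\alpha_i=\|u_i\|^2,\qquad\beta_i=-\tfrac12\|u_i\|^2,\qquad\phi=R\varphi,\qquad\varepsilon=\tfrac\delta2-(1+\Lambda)R.$$
Then $d_{ij}/2+\beta_j-\beta_i=\alpha_i-\langle u_i,u_j\rangle$ for $i\sim j$. Since $\alpha_i\le R$, inequality (5) follows from

$$
\sum_jz_j\langle u_i,u_j\rangle\le R\big(\Lambda(1-p)+\varphi_a-\varphi_k\big). \tag{6}
$$

The left side of (6) is at most $pR\le R$. Because $\sum_{j\in J_a}u_j=0$, it also equals $-\sum_j(1/n_k-z_j)\langle u_i,u_j\rangle$, which is at most $(t-p)R$. Lemma 1 now yields (6).

**Step 3:** Assume (b), and let $\psi_a=\sum_{r:\,m_{r+1}\le n_a}(1-m_r/m_{r+1})$. Choose
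$$\alpha_i=\frac1{2n_a}\sum_{j\in J_a}d_{ij},\qquad\beta_i=0,\qquad\phi=\frac D2\psi,\qquad\varepsilon=\frac{\delta-sD}2.$$
Admissibility gives $z_j-1/n_a\le z_j(1-1/t)$. Therefore

$$
\alpha_i-\sum_jz_j\frac{d_{ij}}2\le\frac D2\sum_j\Big(\frac1{n_a}-z_j\Big)_+=\frac D2\Big(1-p+\sum_j\Big(z_j-\frac1{n_a}\Big)_+\Big)\le\frac D2\big(1-p+(1-1/t)_+\big).
$$

Thus (5) follows from
$$(1-1/t)_+\le(s-1)(1-p)+\psi_a-\psi_k.$$
For $t\ge1$ this holds because $1-\prod_rx_r\le\sum_r(1-x_r)$ for numbers $x_r\in[0,1]$. For $t<1$ it holds because $\psi_k-\psi_a$ is a sum of at most $s-1$ terms, each at most $1-t\le1-p$.

**Step 4:** Assume (c). Choose
$$\alpha_i=(1-\theta)\|u_i\|^2+\theta V_a,\quad\beta_i=\big(\theta-\tfrac12\big)\|u_i\|^2,\quad\phi_a=\frac D4\log_2n_a,\quad\varepsilon=\frac\delta2-\frac D{2\ln2}-\frac{Dh(\rho)}4.$$
Then $\sum_i\alpha_i=c(J)$, and $d_{ij}/2+\beta_j-\beta_i=\alpha_i-g_{ij}$ for $i\sim j$. Since $\|u_i\|^2+V_a=\frac1{n_a}\sum_{j\in J_a}d_{ij}\le D$, we also have $\alpha_i\le(1-\theta)D=D/(2\ln2)$. Thus (5) follows from

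$$
\sum_jz_jg_{ij}\le\frac D4\big(h(\rho)(1-p)+\log_2t\big). \tag{7}
$$

For $p=0$ this holds because $t\ge1/\rho$. For $p>0$, Lemma 2 with $\nu=z/p$ and $x=p/t$ bounds the left side by $\frac D4p\log_2(t/p)$. It remains to show that
$$p\log_2(1/p)+(1-p)\log_2(1/t)\le h(\rho)(1-p).$$
This is trivial for $p=1$. For $p<1$, let $q=\max\{1,1/t\}$, so that $q\le\rho$ and $q\le1/p$. After division by $1-p$, the left side becomes
$$\big(h(1/p)-\log_2(1/p)\big)+\log_2(1/t)\le\big(h(q)-\log_2q\big)+\log_2q\le h(\rho).$$
This proves (7) and the theorem. ∎

If all radii are at most $1$ and the means are at least $\Delta\ge2$ apart, then $\delta\ge(\Delta-2)^2$. Hence $\Delta>2+\sqrt{2+2\Lambda}$ suffices. Since $\Lambda\le K$, the required separation stays bounded for fixed $K$, however unequal the sizes are.

Under Assumption (U), thresholding the distances also finds $J$. The content of Theorem 1 is that $J$ solves (1) and that the LP certifies this. We show next that both statements can fail for clusters that thresholding finds easily.

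### 3.3. Sharpness of the Separation Condition

We use the following *orthogonal construction*. For each $a$, take a configuration $(u_i)_{i\in J_a}$ with mean zero and $\|u_i\|^2=V_a\le\delta/2$ for all $i\in J_a$. Set $\zeta_a=\sqrt{\delta/2-V_a}\,f_a$, where the unit vectors $f_a$ and the $K$ configurations lie in mutually orthogonal subspaces. Then $d_{ij}=\delta$ for all $i\not\sim j$.

A *dumbbell* is a cluster with half of its points at each of two locations. Its squared diameter is four times its squared radius.

**Theorem 2 (Sharpness).** *Let $L\ge1$ be an integer, $\rho=2^L$ and $s=L+1$.*

1. *If $2R<\delta<2(1+h(\rho))R$, there is a dataset with parameters $\rho,s,R,\delta$ whose natural clustering is not optimal in (1).*
2. *If $D<\delta<(1+h(\rho)/2)D$, there is such a dataset with parameters $\rho,s,D,\delta$.*

*Proof.* Fix an even $n$. For each level $r=0,\dots,L$, take $2^{L-r}$ clusters of size $2^rn$, so that every level contains $M=\rho n$ points. Use the orthogonal construction, with dumbbells of squared radius $R'$ at the levels $r\ge1$ and clusters of variance $V$ at level $0$. The natural cost is $LMR'+MV$.

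Now split every dumbbell at the levels $r\ge1$ into its halves, and merge all clusters of level $0$. The new clustering has the same cardinalities, and its cost is $nV+(M-n)\delta/2$. This is below the natural cost exactly when
$$\delta<2V+\frac{2LMR'}{M-n}=2V+2h(\rho)R'.$$
For the first claim, use dumbbells at level $0$ too, with $V=R'=R$. For the second, take $R'=D/4$ and use regular simplices of squared edge length $D$ at level $0$. Then $V=(1-1/n)D/2$, and it suffices to choose $n$ large. ∎

By Proposition 1 and Theorems 1 and 2, the worst-case threshold for $\delta/R$ at $\rho=2^L$ is therefore exactly

$$
2+\frac{2\rho\log_2\rho}{\rho-1},
$$

and it is the same for the LP, the SDP and problem (1). No stronger relaxation can improve it. For the same $\rho$, the threshold for $\delta/D$ in (c) is optimal up to the additive constant $1/\ln2-1<0.45$. Taking $L=1$ shows that (b) is optimal for $s=2$.

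For the LP, the index $\Lambda$ is also the right quantity when the sizes do not form a geometric sequence.

**Proposition 3 (Exact LP Threshold).** *Let $m_1<\dots<m_s$ be even, and let $0<\lambda<\Lambda$. There is a dataset whose cardinalities take exactly these values, with $\delta=2(1+\lambda)R$ and $\min\mathcal R_{\rm LP}<c(J)$.*

*Proof.* Let $M\ge2m_s$ be a common multiple of the sizes. Apply the orthogonal construction to $M/m$ dumbbells of each size $m$, all of squared radius $R$. Let $U_m$ be the union of the dumbbells of size $m$. Its natural cost is $MR$.

For sizes $m,m'$ and $1\le q\le\min\{m,m'\}$, define a symmetric matrix $B$ supported on $U_m\times U_m$ by

$$
B_{ij}=\begin{cases}
1&\text{if }i=j,\\
(\min\{q,m/2\}-1)/(m/2-1)&\text{if }i\ne j\text{ lie in the same half of a dumbbell},\\
(q-m/2)_+/(m/2)&\text{if }i,j\text{ lie in opposite halves of a dumbbell},\\
(m'-q)/(M-m)&\text{if }i\not\sim j.
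\end{cases}
$$

Its entries lie in $[0,1]$, and its rows indexed by $U_m$ sum to $m'$. Since $m'/M\le1/2$, the pair $\frac{m'}M(\mathbf 1_{U_m},B)$ belongs to $\mathcal C(m')$. If all $M/m'$ labels of size $m'$ use this pair, then they cover $U_m$ exactly once, at total cost

$$
\frac M{2m'}\big(4R(q-m/2)_++\delta(m'-q)\big)=MR(1-\gamma),\qquad\text{where }\ \gamma=\frac{\min\{q,m-q\}}{m'}-\lambda\Big(1-\frac q{m'}\Big).
$$

If $\lambda<1$, apply this to one size with $m'=m$ and $q=m/2$, and keep the natural solution for all other labels. The cost decreases because $\gamma=(1-\lambda)/2>0$.

If $\lambda\ge1$, take $q=\min\{m,m'\}$. Then $\gamma(m,m')$ equals $\min\{1,m/m'-1\}$ for $m\ge m'$, and $-\lambda(1-m/m')$ otherwise. So (2) is the system of difference constraints $\varphi(m)-\varphi(m')\ge\gamma(m,m')$, which is infeasible because $\lambda<\Lambda$.

By the standard feasibility criterion for such systems, some simple cycle of sizes has a positive sum of $\gamma$-values. Use the above pair for every arc $(m,m')$ of this cycle, and the natural solution for all other labels. The result is feasible and costs less than $c(J)$. ∎

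The examples so far use many clusters. The next result shows that the bound $\Lambda\le K$ has the right order, even for the SDP.

**Proposition 4 (An Obstruction for the SDP).** *Suppose that each $J_k$, $k\ge2$, can be partitioned into groups of size $n_{k-1}$ with total $K$-means cost $n_kW_k$. If $\|\zeta_1-\zeta_K\|^2<\sum_{k=2}^K(V_k-W_k)$, then $\min\mathcal R_{\rm SDP}<c(J)$.*

*Proof.* For $k<K$, let $S_k$ be a uniformly random group of $J_{k+1}$ with probability $1/n_k$, and let $S_k=J_k$ otherwise. Obtain $S_K$ from $J_K$ by replacing a uniformly random point with a uniformly random point of $J_1$.

A point of $J_k$ lies in $S_k$ with probability $1-1/n_k$, and in the cyclically preceding set with probability $1/n_k$. Hence $\pi^k=\mathbb E[\mathbf 1_{S_k}]$ and $Y^k=\mathbb E[\mathbf 1_{S_k}\mathbf 1_{S_k}^\top]$ are feasible in $\mathcal R_{\rm SDP}$.

The cost of label $k<K$ changes by $W_{k+1}-V_k$. Measuring distances to $\zeta_K$ shows that the cost of label $K$ changes by at most $\|\zeta_1-\zeta_K\|^2+V_1-V_K$. These changes have a negative sum. ∎

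For orthogonal dumbbells of sizes $n_k=2^k$ we have $W_k=0$ and $\|\zeta_1-\zeta_K\|^2=\delta-2R$. The SDP then fails for $\delta<(K+1)R$, whereas the LP always succeeds for $\delta>2(K+1)R$.

### 3.4. Perfect Recovery Guarantees for the SDP Relaxation

The semidefinite constraints allow us to treat clusters whose gaps are much smaller than their diameters. We need two measures of spread.

- Let $\sigma^2$ be the largest eigenvalue of any of the covariance matrices $\frac1{n_a}\sum_{i\in J_a}u_iu_i^\top$.
- For $i\in J_a$, take the mean of the $m_1$ largest numbers among $\langle u_i,u_j\rangle_+$, $j\in J_a$. Let $\kappa$ be the maximum of these means over all $i$.

Set $\omega=\max\{\sigma^2,\kappa\}$, so that $\omega\le R$. Write $\Delta_{ab}=\|\zeta_a-\zeta_b\|$.

**(M) Margin Separation:** There is $\mu\in(0,1)$ such that, for all $a\ne b$ and $i\in J_a$,

$$
\|\xi_i-\zeta_b\|^2-\|\xi_i-\zeta_a\|^2\ge\mu\Delta_{ab}^2\qquad\text{and}\qquad\frac{\mu(1-\mu)}{1+\mu}\Delta_{ab}^2>2K\Lambda\omega.
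$$

**Theorem 3 (Perfect Recovery with a Margin).** *Under Assumption (M), the relaxation $\mathcal R_{\rm SDP}$ is exact.*

*Proof.* For a feasible solution let $Z=\sum_kY^k/n_k$. This matrix is nonnegative and positive semidefinite, and $Z\mathbf 1=\mathbf 1$. Hence

$$
F-c(J)=\sum_{i\not\sim j}Z_{ij}\,\frac{d_{ij}-\|u_i\|^2-\|u_j\|^2}2-\Gamma,\qquad\text{where }\ \Gamma=\sum_{i\sim j}Z_{ij}\langle u_i,u_j\rangle. \tag{8}
$$

Step 1 bounds $\Gamma$ by the leakage. Step 2 bounds the remaining sum, adapting the rank-one multipliers used by Iguchi et al. (2017) and Li et al. (2020).

**Step 1:** Fix $a$ and $k$ with $T=\sum_{i\in J_a}\pi_i^k>0$. Put $t=n_a/n_k$ and $p=\sum_{i,j\in J_a}y_{ij}^k/(n_kT)\le\min\{1,t\}$, and let
$$\Gamma_{ak}=\frac1{n_k}\sum_{i,j\in J_a}y_{ij}^k\langle u_i,u_j\rangle.$$
Every admissible row $z$ has entries at most $1/m_1$ and sum at most $1$. Thus $\Gamma_{ak}\le\kappa T$.

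The Gram matrix of $(u_i)_{i\in J_a}$ annihilates $\mathbf 1$ and has norm at most $n_a\sigma^2$. It is therefore dominated by $\sigma^2(n_a\mathbb I-\mathbf 1\mathbf 1^\top)$ in the semidefinite order. As $Y^k\succeq0$, this gives $\Gamma_{ak}\le\sigma^2T(t-p)$.

By Lemma 1 we get $\Gamma_{ak}\le\omega T\big(\Lambda(1-p)+\varphi_a-\varphi_k\big)$. Summing over $a$ and $k$ and using (4) yields $\Gamma\le\Lambda\omega\ell$.

**Step 2:** Let $i\in J_a$ and $j\in J_b$ with $a\ne b$. Put $w=(\zeta_b-\zeta_a)/\Delta_{ab}$, $x=\langle w,u_i\rangle$ and $x'=-\langle w,u_j\rangle$. By (M), both $x$ and $x'$ are at most $\tau=(1-\mu)\Delta_{ab}/2$. From $(\tau-x)(\tau-x')\ge0$ we get $x+x'\le\tau+xx'/\tau$, and so

$$
\frac{d_{ij}-\|u_i\|^2-\|u_j\|^2}2=\frac{\Delta_{ab}^2}2-\Delta_{ab}(x+x')-\langle u_i,u_j\rangle\ge\frac{\mu\Delta_{ab}^2}2-u_i^\top H_{ab}u_j.
$$

Here $H_{ab}=\mathbb I-\frac2{1-\mu}ww^\top$ has operator norm $C=(1+\mu)/(1-\mu)\ge1$.

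Write $Z=\sum_rq^r(q^r)^\top$ and $v_a^r=\sum_{i\in J_a}q_i^ru_i$. Then $\Gamma=\sum_{r,a}\|v_a^r\|^2\ge0$, and

$$
\sum_{a\ne b}\ \sum_{i\in J_a,\,j\in J_b}Z_{ij}u_i^\top H_{ab}u_j\le C\sum_r\sum_{a\ne b}\|v_a^r\|\|v_b^r\|\le C(K-1)\Gamma.
$$

Substituting into (8) gives
$$F-c(J)\ge\Big(\frac\mu2\min_{a\ne b}\Delta_{ab}^2-CK\Lambda\omega\Big)\ell.$$
The coefficient of $\ell$ is positive by (M), so Proposition 2 applies. ∎

**Corollary 1 (Stochastic Balls).** *Fix $K$, $d$, $\bar\rho\ge1$ and $K$ unit balls whose centers are at least $\Delta$ apart, where*
$$\Delta\ge2+4K\min\{K,\log_2(e\bar\rho)\}\sqrt{\ln(e\bar\rho)/d}.$$
*Draw the points of $J_a$ independently from a fixed rotation-invariant distribution on the $a$-th ball. Then $\mathcal R_{\rm SDP}$ is exact with probability tending to one as $m_1\to\infty$ with $\rho\le\bar\rho$.*

*Proof.* Let $X$ be the displacement of a sample from the center of its ball, and let $\|v\|\le1$. The variable $\langle v,X\rangle$ is symmetric, and its even moments are at most those of $\mathcal N(0,1/d)$. Hence its variance is at most $1/d$, and $\mathbb P(\langle v,X\rangle\ge x)\le e^{-dx^2/2}$ for $x\ge0$.

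All error terms below tend to zero in probability. The sample means converge to the centers, and $\sigma^2\le1/d+o(1)$. For any $b\ge0$,

$$
\kappa\le b+\bar\rho\max_{a,\,i\in J_a}\frac1{n_a}\sum_{j\in J_a}(\langle u_i,u_j\rangle-b)_+\le b+\bar\rho\int_b^\infty e^{-dx^2/2}\,dx+o(1).
$$

The second inequality uses the law of large numbers for $(\langle v,X\rangle-b)_+$. It holds uniformly over the unit ball because this function is $1$-Lipschitz in $v$. The integral is at most $e^{-db^2/2}\sqrt{\pi/(2d)}$. Choosing $b=\sqrt{2\ln\bar\rho/d}$ gives
$$\kappa\le\frac{\sqrt{2\ln\bar\rho}+\sqrt{\pi/2}}{\sqrt d}+o(1)\le\sqrt{\frac{(2+\pi/2)\ln(e\bar\rho)}d}+o(1).$$
With probability tending to one we thus have $\omega\le2\sqrt{\ln(e\bar\rho)/d}$, and then $2K\Lambda\omega\le\Delta-2$ by Proposition 1.

For any fixed $0<\mu<1-2/\Delta$, the first inequality in (M) also holds with probability tending to one, because $\|u_i\|\le1+o(1)$ and $(1-\mu)\Delta/2>1$. Finally, as $\mu\uparrow1-2/\Delta$,
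$$\frac{\mu(1-\mu)}{1+\mu}\Delta^2\to\frac{\Delta(\Delta-2)}{\Delta-1}>\Delta-2.$$
So the second inequality in (M) holds as well if $\mu$ is close enough to $1-2/\Delta$. ∎

For fixed $K$ and any fixed $\Delta>2$, Corollary 1 allows $\rho=e^{cd}$ for all large $d$, where $c=c(K,\Delta)>0$.

To compare, Theorem 3.3 of Li et al. (2020) implies that $J$ can solve the Peng–Wei relaxation only if $\Delta_{ab}^2\ge n_k\sigma_k^2(1/n_a+1/n_b)$ for all $k$ and all $a\ne b$. Here $\sigma_k^2$ is the largest covariance eigenvalue of $J_k$. For large uniform samples from two balls at distance $\Delta$, that relaxation therefore fails once $\rho>(d+2)\Delta^2$.

**Remark 1.** An exponential limit on $\rho$ is unavoidable in general. Sample uniformly from unit spheres, with $n_k=4\cdot5^dn_{k-1}$. Cover each sphere by at most $5^d$ balls of radius $1/2$, and form groups of size $n_{k-1}$ inside these balls for as long as possible. At most a quarter of the points remain, and we group them arbitrarily. Then $W_k\le1/2$, while $V_k\to1$. By Proposition 4, the SDP fails with probability tending to one if the first and last centers are at distance $\Delta$ with $\Delta^2<(K-1)/2$. For $K\ge10$ this includes values $\Delta>2$, and here $\rho=e^{O(Kd)}$.

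## 4. Unbalanced Clustering with Outliers

Suppose now that $K\ge1$ and that $n_0\ge1$ datapoints may be discarded at no cost. The relaxations $\mathcal R^{\rm o}_{\rm LP}$ and $\mathcal R^{\rm o}_{\rm SDP}$ of Rujeerapaiboon et al. (2019) add a label $k=0$ of size $n_0$ that does not enter the objective, and they require $\sum_{k=0}^K\pi^k=\mathbf 1$. We assume that $n_1,\dots,n_K\ge2$, since singleton clusters cannot be distinguished from outliers.

Let $J_0$ be the natural set of outliers, and let each outlier be related under $\sim$ only to itself. The quantities $R,D,\rho,s,\Lambda$ refer to $J_1,\dots,J_K$. The sums defining $c(J)$, $\ell$ and (3) still run over the labels $1,\dots,K$.

**(U′) Unbalanced Separation with Outliers:** One of the inequalities in (U) holds, where $\delta=\min_{i\not\sim j}d_{ij}$ now includes the squared distances from each outlier to all other points.

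For equal sizes, case (b) is Assumption (S′) of Rujeerapaiboon et al. (2019).

**Theorem 4 (Perfect Recovery with Outliers).** *Under Assumption (U′), the relaxations $\mathcal R^{\rm o}_{\rm LP}$ and $\mathcal R^{\rm o}_{\rm SDP}$ are exact. Algorithm 1 recovers $J_1,\dots,J_K$, and the points it leaves unassigned are exactly the outliers.*

*Proof.* We first extend inequality (5) to the outliers and the label $0$, and then identify the optimal solutions.

**Step 1:** Steps 2–4 in the proof of Theorem 1 use $\delta$ only as a number satisfying (U). They therefore provide $\alpha,\beta,\phi,\varepsilon$ satisfying (5) for all $a,k\ge1$. Set $\alpha_i=0$ for $i\in J_0$, and let
$$\phi_0=\min_{a\ge1,\ i\in J_a}(\phi_a-\alpha_i).$$
By this choice,

$$
0\ge\alpha_i+\phi_0-\phi_a\qquad\text{for all }a\ge0\text{ and }i\in J_a. \tag{9}
$$

Apply (5) at a point $i$ that attains the minimum, with $z_i=1/n_k$ and $z_j=0$ for $j\ne i$. This gives

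$$
\Big(1-\frac1{n_k}\Big)\Big(\frac\delta2-\varepsilon\Big)\ge\phi_k-\phi_0\qquad\text{for all }k\ge1. \tag{10}
$$

For an outlier $i$ and $k\ge1$, row $i$ of $Y^k$ contributes exactly $\pi_i^k(1-1/n_k)$ to $\ell$, because $y_{ii}^k=\pi_i^k$.

Now sum with weights $\pi_i^k$, using (9) for $k=0$, (10) for outliers with $k\ge1$, and (5) otherwise. Identity (4) remains valid with the index $0$ included. As before, we obtain $F\ge c(J)+\varepsilon\ell$.

**Step 2:** The optimal value is thus $c(J)$, and every optimal solution has $\ell=0$. Since $n_k\ge2$, this forces $\pi_i^k=0$ for all $i\in J_0$ and $k\ge1$. Hence $\pi^0=\mathbf 1_{J_0}$. The other labels form a feasible solution of $\mathcal R_{\rm LP}$ on the remaining points, with zero leakage. The proof of Proposition 2 then yields (3), from which the claims about Algorithm 1 follow. ∎

## 5. Conclusion

Equal cluster sizes are not needed for the tightness of the cardinality-constrained relaxations. Imbalance raises the required squared separation only logarithmically. When the size ratio is a power of two, the LP is tight down to the worst-case threshold at which the natural clustering ceases to be optimal.

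Two questions remain open here. The first is the exact additive constant in the threshold for $\delta/D$. The second is whether the factor $K$ in Assumption (M) can be removed for random data.

## References

Awasthi, P., A. S. Bandeira, M. Charikar, R. Krishnaswamy, S. Villar, R. Ward. 2015. Relax, no need to round: Integrality of clustering formulations. arXiv:1408.4045.

De Rosa, A., A. Khajavirad. 2022. The ratio-cut polytope and K-means clustering. arXiv:2006.15225.

De Rosa, A., A. Khajavirad, Y. Wang. 2024. On the power of linear programming for K-means clustering. arXiv:2402.01061.

Iguchi, T., D. G. Mixon, J. Peterson, S. Villar. 2017. Probably certifiably correct k-means clustering. arXiv:1509.07983.

Li, R., J. Cao. 2026. The condition-number principle for prototype clustering. arXiv:2604.07744.

Li, X., Y. Li, S. Ling, T. Strohmer, K. Wei. 2020. When do birds of a feather flock together? k-means, proximity, and conic programming. arXiv:1710.06008.

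Peng, J., Y. Wei. 2007. Approximating K-means-type clustering via semidefinite programming. *SIAM Journal on Optimization* 18(1) 186–205.

Piccialli, V., A. M. Sudoso. 2025. Global optimization for cardinality-constrained minimum sum-of-squares clustering via semidefinite programming. *Mathematical Programming*. arXiv:2209.08901.

Rujeerapaiboon, N., K. Schindler, D. Kuhn, W. Wiesemann. 2019. Size matters: Cardinality-constrained clustering and outlier detection via conic optimization. *SIAM Journal on Optimization* 29(2) 1211–1239. arXiv:1705.07837.
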